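\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\priv}{\theta^{\mathtt{priv}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Which Convex Losses Evade the Curse of Dimensionality\\ in Unconstrained Private ERM?\\[4pt]
\large A Characterization for Families Invariant under Rigid Motions}
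\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unconstrained differentially private empirical risk minimization (ERM) has dimension-independent rates for generalized linear models (GLMs), but not for general convex losses. We determine its sample complexity for \emph{every} family of convex Lipschitz losses on $\R^p$ that is closed under rotations and translations. Let $L$ be the family's largest Lipschitz constant, and let $W(\alpha)$ be the largest Gaussian width of an $\alpha$-subdifferential of one of its losses. Let $d_\alpha$ be $(BW(\alpha)/\alpha)^2$, truncated to $[1,p]$. Coming within $\alpha$ of the best model of norm at most $B$ under $(\eps,\delta)$-differential privacy takes
\[
\Theta\Big(\tfrac{LB}{\alpha\eps}\min\big\{d_\alpha,\sqrt{d_\alpha\log(1/\delta)}\big\}\Big)
\]
records. This holds with universal constants for $\eps\le1$, $\alpha\le LB/200$, $\delta\le10^{-5}\eps^2/d_\alpha$ and $d_\alpha\ge\log(LB/\alpha)$. Without the last condition it holds up to a logarithm. The same quantity determines the sample complexity of population risk minimization under sequentially interactive local privacy. It follows that an invariant family that evades the curse of dimensionality at all does so at least at the rate of GLMs.

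We also treat assumptions on the averaged loss. For every nontrivial convex upper envelope around the minimizer, known up to rotation, we identify the quantity that replaces the rank of the feature matrix. We show that private gradient descent is optimal for every such envelope under concentrated differential privacy.
\end{abstract}

\section{Introduction}

For convex Lipschitz losses on $\R^p$, differentially private ERM needs a number of records that grows as $\sqrt p$~\cite{BST14}, even if the output is unconstrained~\cite{LL21}. Generalized linear models are an exception. Jain and Thakurta~\cite{JT14} gave dimension-independent guarantees for them. Song, Steinke, Thakkar and Thakurta~\cite{SSTT21} showed that unprojected differentially private gradient descent (DP-GD) pays only for the rank of the feature matrix, and proved a lower bound. Arora et al.~\cite{ABGMU22} then found, up to logarithms, the optimal rank-free privacy term $(\eps n)^{-1/2}$ for Lipschitz GLMs, and the term $(\eps n)^{-2/3}$ for smooth nonnegative ones. Other sufficient conditions for dimension independence include restricted Lipschitz continuity~\cite{Li22} and a Hessian bound of small trace~\cite{MMZ22}.

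These results do not say what is \emph{necessary}. Each identifies a class of losses that Gaussian noise does little to harm. For a loss that Gaussian noise does harm, another algorithm might still avoid the dimension. Even the optimal rates for GLMs were obtained separately for each class, with a lower bound tailored to a particular loss.

We resolve this question for all convex Lipschitz families whose definition does not refer to a coordinate system, that is, families closed under rotations and translations. The answer depends on the \emph{$\alpha$-subdifferential}
\[
\partial_\alpha f=\{v\in\R^p:\ f(z)\ge f(0)+\ip vz-\alpha\ \text{ for all }z\},
\]
the set of slopes that support a loss up to the target accuracy $\alpha$. Let $W(\alpha)$ be the largest Gaussian width of this set over the family. When competing with models of norm at most $B$, the family costs as much as a general convex problem in dimension
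\begin{equation}\label{eq:dim}
d_\alpha=\min\Big\{p,\ \max\big\{1,(BW(\alpha)/\alpha)^2\big\}\Big\}.
\end{equation}
Our lower bounds hold against all private algorithms. They hold for \emph{each} family separately, including the family of rigid motions of any one function.

\subsection{Our Contributions}

Throughout this overview, $\eps\le1$ and $\alpha\le LB/200$.

\mypar{Tight sample complexity for every invariant family} In Section~\ref{sec:main}, we show that the classical bounds for pure and approximate privacy hold with $d_\alpha$ in place of $p$, in both directions. The lower bound assumes $\delta\le10^{-5}\eps^2/d_\alpha$. The bounds match up to universal constants, including the dependence on $\delta$, whenever $d_\alpha\ge\min\{\log(LB/\alpha),\log(1/\delta)\}$. Otherwise they differ by at most that logarithm. When $d_\alpha\ge\log(1/\delta)$, DP-GD is optimal.

The lower bound uses the loss as its own constraint. Randomly rotated copies of one loss penalize large outputs, and a private algorithm cannot adapt to the rotations. This forces the output to have correlation of order $\sqrt{d_\alpha/p}$ with a hidden direction. We then show that even this weak correlation reveals a record, with no condition relating $\delta$ to $p$.

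\mypar{A dichotomy} In Section~\ref{sec:dich}, we show that dimension-independent guarantees with $\delta=o(n^{-2})$ exist exactly when $W$ stays bounded as $p$ grows. In that case the sample complexity is $O(\alpha^{-2})$, as for GLMs. It is also $\Omega(\alpha^{-3/2})$ unless $W$ tends to zero. So the two known rates for GLMs are the two ends of the range of possible rates.

\mypar{Dimension reduction and local privacy} Theorem~\ref{thm:jl} reduces any invariant family to a constrained Lipschitz problem in $O(d_\alpha+\log(LB/\alpha))$ dimensions. It processes each record separately using public randomness, so it applies in other trust models too. In Section~\ref{sec:local}, we use it to determine, up to the same logarithm, the sample complexity for population risk under sequentially interactive local privacy.

\mypar{The replacement for rank beyond GLMs} Low rank is a property of the averaged loss. In Section~\ref{sec:rank}, we define an effective rank for any convex objective and prove that DP-GD satisfies the bound of~\cite{SSTT21} with this quantity. We prove a matching lower bound for every nontrivial convex envelope known up to rotation. This lower bound is for concentrated privacy, which DP-GD satisfies. We do not claim it for $(\eps,\delta)$-privacy.

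\smallskip
Gaussian width has appeared in upper bounds for private ERM as a measure of the constraint set~\cite{TTZ14,KJ16}. Here there is no constraint set, and the width measures the loss. Random projections were used for private GLMs and halfspaces in~\cite{KJ16,NUZ20,ABGMU22}, and Theorem~\ref{thm:jl} extends that idea beyond inner products. Our tracing step is a form of fingerprinting~\cite{BUV14,DSSUV15}, combined with the replication argument of Steinke and Ullman~\cite{SU16}. Wei, Bienstock and Polychroniadou~\cite{WBP26} show that Gaussian noise is asymptotically optimal in mean squared error among additive mechanisms, in a high-privacy regime. We compare with all private algorithms, under an arbitrary invariant convex loss.

Some families of interest are not invariant. Examples are losses with sparse features, and multiclass models with one weight vector per class. Our upper bounds apply to their invariant closures, but our lower bounds need not apply to them.

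\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $g$ is a standard Gaussian vector, and $c,C>0$ are universal constants. The support function of a bounded set $S$ is $h_S(z)=\sup_{v\in S}\ip vz$, and its Gaussian width is $\wid(S)=\E h_S(g)$. Translating $S$ does not change its width.

\begin{defn}[Invariant family]
A set $\calF$ of convex functions on $\R^p$ is \emph{invariant} if $f\in\calF$ implies $f(U\cdot+b)\in\calF$ for all orthogonal $U$ and all $b\in\R^p$. We write $L$ for the supremum of the Lipschitz constants of its members, and assume $0<L<\infty$.
\end{defn}

\mypar{Empirical risk minimization} We identify a record with its loss. A data set is $D=(f_1,\dots,f_n)\in\calF^n$, and $\calL(\theta)=\frac1n\sum_i(f_i(\theta)-f_i(0))$. An algorithm is \emph{$\alpha$-accurate} if, on every $D$, its output $\priv\in\R^p$ satisfies
\[
\calL(\priv)\le\min_{\|\theta\|\le B}\calL(\theta)+\alpha
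\]
with probability at least $0.9$. The output may have any norm. Except in Section~\ref{sec:rank}, we do not assume that the ball contains a global minimizer. The \emph{sample complexity} is the least $n^*$ such that an $\alpha$-accurate private algorithm exists for every $n\ge n^*$. All proofs take $L=B=1$. This loses nothing, because replacing $f$ by $f(B\,\cdot)/(LB)$ and $\alpha$ by $\alpha/(LB)$ preserves~\eqref{eq:dim}.

\mypar{Differential privacy} An algorithm is $(\eps,\delta)$-differentially private (DP)~\cite{DMNS06} if $\Pr[\calA(D)\in E]\le e^\eps\Pr[\calA(D')\in E]+\delta$ for all events $E$ and all $D,D'$ that differ in one record. If they differ in $t$ records, this holds with parameters
\begin{equation}\label{eq:group}
t\eps\qquad\text{and}\qquad\delta\,\frac{e^{t\eps}-1}{e^\eps-1}\le\frac{\delta e^{t\eps}}{\eps}.
\end{equation}
An algorithm is $\rho$-zCDP (zero-concentrated DP)~\cite{BS16} if the R\'enyi divergence of each order $\lambda>1$ between neighboring outputs is at most $\rho\lambda$. The KL divergence is then at most $\rho t^2$ for data sets that differ in $t$ records. For $\eps\le1$ and $0<\delta\le1/2$, taking $\rho=\eps^2/(8\log(1/\delta))$ gives $(\eps,\delta)$-DP. We also use the following consequence of data processing:
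\begin{equation}\label{eq:test}
P(E)\ge0.9,\quad P'(E)\le q\le\tfrac12\quad\Longrightarrow\quad \mathrm{KL}(P\|P')\ge0.9\log\tfrac1q-0.33\ge0.4\log\tfrac1q.
\end{equation}

\mypar{Width and sensitivity to noise} For an invariant family, define
\[
W(\alpha)=\sup_{f\in\calF}\wid(\partial_\alpha f),\qquad
\omega(\sigma)=\sup_{f\in\calF}\big(\E f(\sigma g)-f(0)\big).
\]
Note that $W\le L\sqrt p$ and that $\omega$ is finite. By translation invariance and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E f(b+Z)-f(b)\le\omega(\sigma)
\end{equation}
for every $f\in\calF$, every $b$, and every centered Gaussian $Z$ with covariance at most $\sigma^2I$. The same holds for averages of members of $\calF$. The next lemma shows that $\alpha/W(\alpha)$ is, up to a factor of two, the noise level that costs $\alpha$.

\begin{lem}\label{lem:width}
Let $\calF$ be invariant and $\alpha,\sigma>0$.
\begin{enumerate}
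\item Let $f\in\calF$, let $u$ be a subgradient of $f$ at $0$, and let $h$ be the support function of $\partial_\alpha f-u$. If $h(z)\le\alpha$, then $0\le f(z)-f(0)-\ip uz\le h(z)$.
\item We have $\omega(\sigma)\ge\sigma W(\alpha)-\alpha$. If $\sigma W(\alpha)\le\alpha/2$, then $\omega(\sigma)\le2\sigma W(\alpha)$.
\item For $t\ge1$, we have $W(\alpha)\le W(t\alpha)\le\min\{t,6\sqrt t\}\,W(\alpha)$.
\end{enumerate}
\end{lem}

\begin{proof}
Averaging the inequalities that define the two sets gives
\begin{equation}\label{eq:shrink}
v\in\partial_{t\alpha}f,\ t\ge1\quad\Longrightarrow\quad u+(v-u)/t\in\partial_\alpha f.
\end{equation}

(1) Let $v$ be a subgradient at $z$ and put $\beta=\ip vz-f(z)+f(0)\ge0$. Then $v\in\partial_\beta f$ and $f(z)-f(0)-\ip uz=\ip{v-u}z-\beta$. If $\beta\le\alpha$, this is at most $h(z)$. Otherwise~\eqref{eq:shrink} bounds it by $(\beta/\alpha)h(z)-\beta\le0\le h(z)$.

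(2) The first claim follows from $f(z)-f(0)\ge h_{\partial_\alpha f}(z)-\alpha$. For the second, fix $f$, take $u,h$ as in (1), and let $X_t$ be standard Brownian motion in $\R^p$. Let $\tau$ be the minimum of $\sigma^2$ and the first time that $h(X_t)=\alpha$. Since $h(X_t)$ is a nonnegative submartingale, $\E h(X_\tau)\le\sigma W(\alpha)$, and hence $\Pr[\tau<\sigma^2]\le1/2$. Part (1) and $\E X_\tau=0$ give $\E f(X_\tau)-f(0)\le\sigma W(\alpha)$. The strong Markov property and~\eqref{eq:jensen} give $\E[f(X_{\sigma^2})-f(X_\tau)]\le\omega(\sigma)/2$. Adding these and taking the supremum over $f$ yields $\omega(\sigma)\le\sigma W(\alpha)+\omega(\sigma)/2$.

(3) Monotonicity is clear, and~\eqref{eq:shrink} gives the factor $t$. So we may assume $W(\alpha)>0$. Put $j=\lceil t\rceil$ and $\sigma=\alpha/(2W(\alpha))$. Adding $j$ independent Gaussians one at a time gives $\omega(\sqrt j\sigma)\le j\omega(\sigma)\le j\alpha$. By (2), $\sqrt j\sigma W(j\alpha)\le2j\alpha$. Thus $W(t\alpha)\le4\sqrt j\,W(\alpha)\le6\sqrt t\,W(\alpha)$.
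\end{proof}

\mypar{Private gradient descent} DP-GD takes a closed convex set $\calC$ and a noise level $\sigma$. Starting from $\theta_0=0$, it computes
\[
\theta_{t+1}=\Pi_\calC\big(\theta_t-\eta(g_t+\xi_t)\big),\qquad \xi_t\sim\calN\Big(0,\frac{2L^2T}{\rho n^2}I\Big),
\]
where $g_t$ is the average of the records' subgradients at $\theta_t$. It returns $\priv=\frac1T\sum_{t<T}\theta_t$ and is $\rho$-zCDP~\cite{BS16}. We set $T=\lceil\rho n^2\rceil$ and $\eta=\sigma n\sqrt{\rho/2}/(LT)$, so that $\eta\sum_t\xi_t\sim\calN(0,\sigma^2I)$. For $L=1$ and $\sigma\le1$, this gives
\begin{equation}\label{eq:steps}
\frac1{\eta T}=\frac{\sqrt2}{\sigma n\sqrt\rho},\qquad\frac\eta2\le\frac{0.4}{\sigma n\sqrt\rho}.
\end{equation}

\begin{thm}[From~\cite{BST14,DJW18}]\label{thm:known}
Consider convex $L$-Lipschitz losses on a ball of radius $B$ in $\R^m$, with outputs in the ball, and let $\eps\le1$. The exponential mechanism is $(\eps,0)$-DP with expected excess empirical risk $O(LBm/(\eps n))$. Projected DP-GD attains $O(LB\sqrt m/(n\sqrt\rho))$. Projected stochastic gradient descent with the $\ell_2$ randomizer of~\cite{DJW18} is $\eps$-locally private, with expected excess population risk $O(LB\sqrt m/(\eps\sqrt n))$.
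\end{thm}

\section{Tight Sample Complexity for Invariant Convex Losses}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\calF$ be an invariant family, $0<\eps\le1$, $0<\alpha\le LB/200$ and $0\le\delta\le1/2$. The sample complexity under $(\eps,\delta)$-DP satisfies
\[
n^*\le C\,\frac{LB}{\alpha\eps}\min\Big\{d_\alpha+\log\frac{LB}\alpha,\ \sqrt{d_\alpha\log(1/\delta)}\Big\}.
\]
If $\delta\le10^{-5}\eps^2/d_\alpha$, then also
\[
n^*\ge c\,\frac{LB}{\alpha\eps}\min\Big\{d_\alpha,\ \sqrt{d_\alpha\log(1/\delta)}\Big\}.
\]
\end{thm}

We prove the two upper bounds in Sections~\ref{sec:gd} and~\ref{sec:jl}, and the lower bound in Section~\ref{sec:lb}. If $d_\alpha=p$, both upper bounds follow from Theorem~\ref{thm:known}. In deriving them we may therefore assume $BW(\alpha)/\alpha\le\sqrt{d_\alpha}$.

\subsection{Upper Bound via Unprojected DP-GD}\label{sec:gd}

\begin{thm}\label{thm:gd}
Let $\calF$ be invariant, $\|\theta^*\|\le B$ and $0<\sigma\le B$. DP-GD with $\calC=\R^p$ satisfies
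\[
\E\big(\calL(\priv)-\calL(\theta^*)\big)_+\le\omega(\sigma)+\frac{2LB^2}{\sigma n\sqrt\rho}.
\]
\end{thm}

\begin{proof}
Let $Z_t=-\eta\sum_{s<t}\xi_s$ and $y_t=\theta_t-Z_t$. Then $y_0=0$ and $y_{t+1}=y_t-\eta g_t$. Convexity and the usual telescoping of $\|y_t-y\|^2$ show that, for every realization of the noise and every $y$,
\[
\calL(\priv)-\frac1T\sum_{t<T}\calL(y+Z_t)\le\frac1T\sum_{t<T}\ip{g_t}{y_t-y}\le\frac{\|y\|^2}{2\eta T}+\frac\eta2.
\]
Let $u$ be a subgradient of $\calL$ at $\theta^*$, and let $P$ project onto its span. Put $R(z)=\calL(\theta^*+z)-\calL(\theta^*)-\ip uz\ge0$. Choose $y=\theta^*-P\bar Z$, where $\bar Z=\frac1T\sum_{t<T}Z_t$. The terms $\ip u{Z_t-P\bar Z}$ sum to zero, so
\[
\calL(\priv)-\calL(\theta^*)\le\frac1T\sum_{t<T}R(Z_t-P\bar Z)+\frac{\|y\|^2}{2\eta T}+\frac\eta2.
\]
The right side is nonnegative. On the range of $P$ and on its orthogonal complement, $Z_t-P\bar Z$ is a combination of the $\eta\xi_s$ with coefficients in $[-1,1]$. Its covariance is therefore at most $\sigma^2I$, and $\E R(Z_t-P\bar Z)\le\omega(\sigma)$ by~\eqref{eq:jensen}. Finally, $\E\|y\|^2\le1+\sigma^2\le2$. Now apply~\eqref{eq:steps}.
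\end{proof}

Take $\sigma=1/(40\sqrt{d_\alpha})$. Lemma~\ref{lem:width} gives $\omega(\sigma)\le\alpha/20$. By Markov's inequality, DP-GD is $\alpha$-accurate once $n\ge1600\sqrt{d_\alpha}/(\alpha\sqrt\rho)$. This proves the second term of the upper bound in Theorem~\ref{thm:main}.

\subsection{Upper Bound via Random Subspaces}\label{sec:jl}

Let $\Phi=G/\sqrt m$, where $G$ is a $p\times m$ standard Gaussian matrix. We search over models $\theta=\Phi y$. The norm of $\Phi$ grows with $p$, so we must show that the losses stay Lipschitz in $y$. Define
\[
Y(f)=\sup_{\|y\|\le4B}|f(\Phi y)-f(0)|,\qquad
f^\Phi(y)=\big(f(\Phi y)-f(0)\big)\cdot\mathbf 1\{Y(f)\le64LB\}.
\]
The function $f^\Phi$ is convex and bounded by $64LB$ on the ball of radius $4B$. It is therefore $64L$-Lipschitz on the ball of radius $2B$, for every $\Phi$.

\begin{thm}\label{thm:jl}
Let $\calF$ be invariant, $\alpha\le LB/200$ and $m\ge C\big((BW(\alpha)/\alpha)^2+\log(LB/\alpha)\big)$. Fix a distribution on $\calF$, for example the empirical distribution of a data set. Let $\calL$ and $\calL^\Phi$ be the means of $f-f(0)$ and $f^\Phi$. With probability at least $0.95$ over $\Phi$, every $(\alpha/2)$-minimizer $y$ of $\calL^\Phi$ over the ball of radius $2B$ satisfies $\calL(\Phi y)\le\min_{\|\theta\|\le B}\calL(\theta)+\alpha$.
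\end{thm}

\begin{proof}
We first bound the effect of the discarded records. Fix $f$, a subgradient $u$ at $0$, and $a\ge32$. The set $S=\partial_af-u$ lies in the ball of radius $2$, and $\wid(S)\le aW(\alpha)/\alpha$ by Lemma~\ref{lem:width}(3). Put $X=\sup_{v\in S}\|\Phi^\top v\|$. The Chevet--Gordon inequality~\cite{Gor85} gives
\[
\E X\le\frac{\wid(S)+2\sqrt m}{\sqrt m}\le\frac a{16}+2\le\frac a8.
\]
Since $X$ is $(2/\sqrt m)$-Lipschitz in $G$, Gaussian concentration gives $\Pr[X>a/4]\le e^{-ma^2/512}$. The same bound holds for $\|\Phi^\top u\|$. If both are at most $a/4$, then $h_S(\Phi y)\le a$ and $|\ip u{\Phi y}|\le a$ for all $\|y\|\le4$. Lemma~\ref{lem:width}(1) then gives $Y(f)\le2a$. Integrating this tail bound yields $\E[Y(f)\mathbf 1\{Y(f)>64\}]=O(e^{-m})$. So, with probability at least $0.99$,
\begin{equation}\label{eq:unif}
\sup_{\|y\|\le2}|\calL(\Phi y)-\calL^\Phi(y)|\le\alpha/8.
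\end{equation}

Next we find a good model in the subspace. Let $\theta^*$ minimize $\calL$ over the unit ball. If $\theta^*=0$, take $y^*=0$. Otherwise put $q=G^\top\theta^*/\|\theta^*\|$ and $y^*=\|\theta^*\|\sqrt m\,q/\|q\|^2$. With probability at least $0.99$ we have $\|q\|\ge\sqrt m/2$, and so $\|y^*\|\le2$. Given such a $q$, we have $\Phi y^*=\theta^*+Z$, where $Z$ is a centered Gaussian orthogonal to $\theta^*$ with covariance at most $(4/m)I$.

By optimality, some subgradient of $\calL$ at $\theta^*$ is a multiple of $\theta^*$. Thus $\calL(\theta^*+Z)-\calL(\theta^*)$ is nonnegative. Its mean is at most $\omega(2/\sqrt m)\le4W(\alpha)/\sqrt m\le\alpha/400$, so it is at most $\alpha/4$ with probability at least $0.99$. With~\eqref{eq:unif}, the total error is at most $\alpha/4+2\cdot\alpha/8+\alpha/2$.
\end{proof}

The map $f\mapsto f^\Phi$ acts on one record at a time. Running the exponential mechanism of Theorem~\ref{thm:known} on the mapped records is therefore $(\eps,0)$-DP. Markov's inequality gives the first term of the upper bound in Theorem~\ref{thm:main}.

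\subsection{Lower Bound via Random Rotations and Fingerprinting}\label{sec:lb}

\begin{thm}\label{thm:lb}
Let $\calF$ be invariant, $\eps\le1$, $\alpha\le LB/200$, $1\le d\le d_\alpha$ and $\delta\le10^{-5}\eps^2/d$. There is an
\[
n\ge c\,\frac{LB}{\alpha\eps}\min\big\{d,\sqrt{d\log(1/\delta)}\big\}
\]
for which no $(\eps,\delta)$-DP algorithm on $\calF^n$ is $\alpha$-accurate.
\end{thm}

Taking $d=d_\alpha$ completes the proof of Theorem~\ref{thm:main}. We outline the argument here and give the details in Appendix~\ref{app:lb}.

Every convex Lipschitz function is almost linear far out in its steepest direction. So $\calF$ contains almost linear losses pointing in every direction. A fraction of order $\alpha$ of the records are of this kind, and their directions are noisy copies of a hidden vector. Other records are independent random rotations of a loss whose approximate subdifferential is nearly as wide as possible.

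The rotated records cost $O(\alpha)$ on a fixed unit vector. Privacy forces them to cost about $\alpha\sqrt{d/p}\,\|\priv\|$ on the output, up to an additive $O(\alpha)$. An accurate output must recover this cost from the almost linear records. Its direction must then have correlation $\Omega(\sqrt{d/p})$ with them, which is enough to trace one.

\subsection{A Dichotomy and Examples}\label{sec:dich}

\begin{cor}\label{cor:dich}
For each $p$, let $\calF_p$ be an invariant family on $\R^p$ with $L=B=1$, width function $W_p$ and sample complexity $n_p^*$. Put $W^*=\sup_pW_p(1)$. Let $\eps\le1$, $\alpha\le1/200$ and $0<\delta\le10^{-5}\eps^2$.
\begin{enumerate}
\item If $W^*=\infty$, then $\sup_pn_p^*\ge c/(\alpha\sqrt\delta)$.
\item If $W^*<\infty$, then $\sup_pn_p^*\le C(1+W^*)\sqrt{\log(1/\delta)}/(\alpha^2\eps)$.
\item Suppose that $W_p(1)\ge w_0$ for infinitely many $p$, where $0<w_0\le1$, and that $\delta\le10^{-5}\eps^2\alpha$. Then $\sup_pn_p^*\ge cw_0/(\alpha^{3/2}\eps)$.
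\end{enumerate}
\end{cor}

\begin{proof}
Each part uses Lemma~\ref{lem:width}(3). For (1), both $W_p(\alpha)/\alpha$ and $\sqrt p$ are at least $W_p(1)$, so $d_\alpha$ is unbounded. Apply Theorem~\ref{thm:lb} with $d=10^{-5}\eps^2/\delta$. For (2), use $W_p(\alpha)\le W^*$ in Theorem~\ref{thm:main}. For (3), use $W_p(\alpha)\ge w_0\sqrt\alpha/6$ and apply Theorem~\ref{thm:lb} with $d=\max\{1,w_0^2/(36\alpha)\}$ and large $p$.
\end{proof}

Part (1) rules out dimension independence with $\delta=o(n^{-2})$ at every accuracy $\alpha\le1/200$. Parts (2) and (3) confine the exponent of $1/\alpha$ to $[3/2,2]$. Table~\ref{tab:ex} shows that every value in this interval occurs. It also separates the two usual losses for structured prediction with $k$ candidate outputs. The hinge loss must pay $\sqrt{\log k}$, while the logistic loss has no dependence on $k$.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
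\toprule
Family of convex $1$-Lipschitz losses & $W(\alpha)$ & $n^*\eps/\sqrt{\log(1/\delta)}$\\
\midrule
All & $\sqrt p$ & $\sqrt p/\alpha$\\
Functions of $k\le p$ linear forms (GLMs: $k=1$) & $\sqrt k$ & $\sqrt k/\alpha^2$\\
$\max_{j\le k}(\ip{x_j}\theta+b_j)$, with $2\le k\le p$ & $\sqrt{\log k}$ & $\sqrt{\log k}/\alpha^2$\\
$\varphi(\ip x\theta)$, with $|\varphi'(s)-\varphi'(t)|\le|s-t|^\nu$ & $\alpha^{\nu/(1+\nu)}$ & $\alpha^{-(2+\nu)/(1+\nu)}$\\
$\log\sum_{j\le k}\exp(\ip{x_j}\theta+b_j)$, with $k\ge2$ & $\sqrt\alpha$ & $\alpha^{-3/2}$\\
\bottomrule
\end{tabular}
\caption{Values up to universal constants, for $B=1$, features of norm at most $1$, and $0<\nu\le1$. The last column assumes the hypotheses of Theorem~\ref{thm:main} and $d_\alpha\ge\log(1/\delta)$. Below the first row it also assumes $p\ge(W(\alpha)/\alpha)^2$. The widths are computed in Appendix~\ref{app:ex}.}
\label{tab:ex}
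\end{table}

\section{Tight Sample Complexity under Local Privacy}\label{sec:local}

Suppose that $n$ users hold independent records from a distribution $\calP$ on $\calF$. Each user sends one message through an $(\eps,0)$-DP channel, which may depend on earlier messages and on public randomness. In this section, accuracy refers to the population loss $\calL(\theta)=\E_{f\sim\calP}[f(\theta)-f(0)]$ and must hold for every $\calP$.

\begin{thm}\label{thm:local}
Let $\calF$ be invariant, $\eps\le1$ and $\alpha\le LB/200$. The sample complexity in this model satisfies
\[
c\Big(\frac{LB}{\alpha\eps}\Big)^2d_\alpha\ \le\ n^*\ \le\ C\Big(\frac{LB}{\alpha\eps}\Big)^2\Big(d_\alpha+\log\frac{LB}\alpha\Big).
\]
\end{thm}

For the upper bound, publish $\Phi$, let each user compute $f^\Phi$, and combine Theorems~\ref{thm:jl} and~\ref{thm:known}. If $d_\alpha=p$, use Theorem~\ref{thm:known} directly. The lower bound is proved in Appendix~\ref{app:local}. Thus boundedness of $W$ is the condition for dimension independence in the pure, approximate and local models alike.

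\section{An Effective Rank for General Convex Objectives}\label{sec:rank}

We now let the records be arbitrary convex $L$-Lipschitz functions, and restrict only their average. Let $\psi:\R^p\to[0,\infty)$ be convex with $\psi(0)=0$. Call a data set \emph{$\psi$-flat} if $\calL$ has a global minimizer $\theta^*$ with $\|\theta^*\|\le B$ and, for some orthogonal $U$,
\[
\calL(\theta^*+z)-\calL(\theta^*)\le\psi(Uz)\qquad\text{for all }z.
\]
The algorithm knows $\psi$, but not $U$ or $\theta^*$. It must be private on all data sets and accurate on the $\psi$-flat ones.

\begin{defn}[Effective rank]
Let $Q_\alpha=\{v:\ \|v\|\le1,\ \ip vz\le B\text{ whenever }\psi(z)\le\alpha\}$, and put $\rank_\alpha(\psi)=\wid(Q_\alpha)^2$.
\end{defn}

A unit vector lies in $Q_\alpha$ if advancing more than $B$ along it always costs more than $\alpha$. For GLMs we can take $\psi(z)=L\|Mz\|$, where $M$ projects onto the span of the features. Then $Q_\alpha$ lies in that span, so $\rank_\alpha(\psi)\le\rank(M)$ for every $\alpha$. For $\psi(z)=\frac12z^\top Hz$, the set $Q_\alpha$ is the intersection of a ball and an ellipsoid, and
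\[
\rank_\alpha(\psi)=\Theta\Big(\sum_j\min\{1,B^2\lambda_j(H)/\alpha\}\Big).
\]

\subsection{Convergence of DP-GD}

\begin{thm}\label{thm:rankub}
Let $\alpha>0$ and $r\ge\max\{1,\rank_\alpha(\psi)\}$. On every $\psi$-flat data set, DP-GD with $\calC=\R^p$ and $\sigma=B/(2\sqrt r)$ satisfies
\[
\E\calL(\priv)-\calL(\theta^*)\le\alpha+\frac{10LB\sqrt r}{n\sqrt\rho}.
\]
\end{thm}

For GLMs, letting $\alpha\to0$ recovers the rate of~\cite{SSTT21}. That proof tracks the distance to $\theta^*$ inside the span of the features. In general there is no such subspace. We track the distance to a sublevel set, averaged over the noise that has yet to be added.

\begin{proof}
Let $K=\{\theta:\calL(\theta)\le\calL(\theta^*)+\alpha\}$, and put
\[
\Psi_t(x)=\tfrac12\E\dist(x+\sigma_tg,K)^2,\qquad\sigma_t^2=\sigma^2(T-t)/T.
\]
This function is $1$-smooth, with gradient $x-\E\Pi_K(x+\sigma_tg)$. Since $K$ is closed and convex, $\nabla\Psi_t(\theta_t)=\theta_t-y_t$ for some $y_t\in K$. Taking the expectation over $\xi_t$ gives
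\begin{align*}
\E_{\xi_t}\Psi_{t+1}(\theta_{t+1})=\Psi_t(\theta_t-\eta g_t)
&\le\Psi_t(\theta_t)-\eta\ip{g_t}{\theta_t-y_t}+\eta^2/2\\
&\le\Psi_t(\theta_t)-\eta\big(\calL(\theta_t)-\calL(\theta^*)-\alpha\big)+\eta^2/2.
\end{align*}
Summing over $t$ yields $\E\calL(\priv)-\calL(\theta^*)\le\alpha+\Psi_0(0)/(\eta T)+\eta/2$.

It remains to bound $\Psi_0(0)$. Let $K_0=\{\psi\le\alpha\}$, so that $K\supseteq\theta^*+U^\top K_0$. We claim that $h_{Q_\alpha}(z)\le1$ implies $\dist(z,K_0)\le1$. Indeed, $\dist(z,K_0)=\sup_{\|v\|\le1}(\ip vz-s(v))$, where $s(v)=\sup_{x\in K_0}\ip vx\ge0$. If $s(v)\le1$, then $v\in Q_\alpha$ and the term is at most $1$. If $1<s(v)<\infty$, then $v/s(v)\in Q_\alpha$ and the term is at most $0$.

Since $\E h_{Q_\alpha}(\sigma g)\le1/2$, the variable $\dist(\sigma g,K_0)$ has a median at most $1$. It is $\sigma$-Lipschitz in $g$, so by Gaussian concentration its $L^2$ norm is at most $1+\sigma$. As $\|\theta^*\|\le1$, we obtain $\Psi_0(0)\le(2+\sigma)^2/2\le3.2$. Now apply~\eqref{eq:steps}.
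\end{proof}

\subsection{Optimality for Every Envelope}

If $\psi\le\alpha$ on the ball of radius $B$, the zero model is already accurate. We exclude this case with a constant margin.

\begin{thm}\label{thm:ranklb}
Let $\rho\le1/4$ and $\alpha\le LB/200$. Suppose that $\psi(z_0)>\alpha$ for some $\|z_0\|\le B/4$. Under $\rho$-zCDP, the sample complexity for $\psi$-flat data sets is
\[
\Theta\Big(\frac{LB\sqrt{\rank_\alpha(\psi)}}{\alpha\sqrt\rho}\Big),
\]
with universal constants. It is attained by unprojected DP-GD.
\end{thm}

\begin{proof}
Write $Q=Q_\alpha$. Separating $z_0$ from $K_0=\{\psi\le\alpha\}$ gives a unit vector $v$ with $\ip vz\le1/4$ on $K_0$. Since $0,v\in Q$, we have $\wid(Q)\ge1/\sqrt{2\pi}$. Convexity gives $Q_{\alpha/20}\subseteq20Q$. Theorem~\ref{thm:rankub} at level $\alpha/20$ and Markov's inequality now prove the upper bound.

For the lower bound, let $h(z)=\max\{h_Q(z),4\ip vz\}$. This function is convex, positively homogeneous and $4$-Lipschitz, and it is at most $1$ on $K_0$. If $\psi(z)>\alpha$, then $\alpha z/\psi(z)\in K_0$, so $h(z)\le\psi(z)/\alpha$. Hence $\alpha(h-1)_+\le\psi$ everywhere.

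Fix an integer $N\ge1$ and let $n=\lceil N/(4\alpha)\rceil$. For an orthogonal $U$, let $D_U$ consist of $N$ copies of
\[
f_U(\theta)=\tfrac14\big(h(U\theta+v)-1\big)_+
\]
and $n-N$ zero losses. This data set is $\psi$-flat, with $\theta^*=-U^\top v$. Since $N/(4n)\ge\alpha/2$, any $\theta$ with excess risk at most $\alpha$ has $h(U\theta+v)\le3$. Then $y=U\theta$ satisfies $\ip vy\le-1/4$ and $h_Q(y)\le4$. In particular,
\begin{equation}\label{eq:cone}
\ip vy<0\qquad\text{and}\qquad h_Q(y)+16\ip vy\le0.
\end{equation}

This condition is invariant under positive scaling. The function $h_Q+16\ip v\cdot$ is $17$-Lipschitz and has Gaussian mean $\wid(Q)$. So for fixed $\theta$ and Haar-distributed $U$, the event~\eqref{eq:cone} has probability at most $\min\{1/2,\exp(-\wid(Q)^2/578)\}$.

Let $D_0$ consist of $n$ zero losses. The KL divergence from the law of $(U,\calA(D_U))$ to that of $(U,\calA(D_0))$ is at most $\rho N^2$. If $\calA$ is $\alpha$-accurate, then~\eqref{eq:test} gives
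\[
\rho N^2\ge0.4\max\{\log2,\ \wid(Q)^2/578\}.
\]
This inequality fails at $N=1$, and the largest $N$ at which it fails is $\Omega(\wid(Q)/\sqrt\rho)$. No accurate algorithm exists for the corresponding $n\ge N/(4\alpha)$.
\end{proof}

\appendix

\section{Proof of the Lower Bound in Theorem~\ref{thm:lb}}\label{app:lb}

Recall that $L=B=1$. We first construct the two kinds of records.

\begin{lem}[Almost linear records]\label{lem:lin}
There are $\gamma\in[1/2,1]$ and losses $\ell_x\in\calF$, one for each unit vector $x$, such that $\ell_x(\theta)-\ell_x(0)+\gamma\ip x\theta$ is nonnegative for all $\theta$, and at most $\alpha$ for $\|\theta\|\le1$.
\end{lem}

\begin{proof}
Take $f\in\calF$ whose Lipschitz constant $\lambda$ exceeds $1/2$, and let $\zeta>0$ be small. Choose a point $b_0$ with a subgradient $y$ of norm at least $\lambda-\zeta$. Put $e=y/\|y\|$ and $b=b_0+e/\zeta$. Let $v$ be a subgradient at $b+z$, where $\|z\|\le1$. Monotonicity gives $\ip{v-y}{e/\zeta+z}\ge0$, so $\ip ve\ge\lambda-3\zeta$. Since $\|v\|\le\lambda\le1$, we get $\|v-\lambda e\|^2\le6\zeta$.

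Let $u$ be a subgradient at $b$. For small enough $\zeta$, we have $\gamma=\|u\|\ge1/2$, and every $v$ as above is within $\alpha$ of $u$. Set $\ell_x(\theta)=f(b+U_x\theta)$, where $U_x$ is orthogonal and $U_x^\top u=-\gamma x$.
\end{proof}

\begin{lem}[Penalty records]\label{lem:pen}
Let $1\le d\le d_\alpha$. There are $a\in[\alpha,8]$ and $f\in\calF$ with the following properties. Write $w=\wid(\partial_af)$ and $P_U(\theta)=\frac12(f(U\theta)+f(-U\theta))-f(0)\ge0$, where $U$ is a Haar orthogonal matrix.
\begin{enumerate}
\item If $d>1$, then $w\ge a\sqrt d/16$.
\item For every unit vector $\theta$, we have $\E P_U(\theta)\le a$.
\item For every $\theta$, we have $\E P_U(\theta)\ge w\|\theta\|/\sqrt p-a$ and
\[
\Pr\big[P_U(\theta)<10^{-6}w\|\theta\|/\sqrt p-a\big]\le10^{-3}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $a$ be the least of $\alpha,2\alpha,4\alpha,\dots$ with $W(a)/a\le\sqrt p/4$. Since $W\le\sqrt p$, we have $a\le8$. Choose $f$ with $w\ge W(a)/2$.

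(1) If $a=\alpha$, then $W(a)/a\ge\sqrt d$ by~\eqref{eq:dim}. Otherwise $W(a)/a\ge W(a/2)/a>\sqrt p/8\ge\sqrt d/8$.

(2) The function $z\mapsto\frac12(f(z)+f(-z))$ is convex and even, so it is nondecreasing along rays. Also $2\E\|g\|/\sqrt p\ge1$. Jensen's inequality over $\|g\|$ gives $\E P_U(\theta)\le\omega(2/\sqrt p)$. This is at most $a$ by Lemma~\ref{lem:width}(2) at level $a$.

(3) Let $S=\partial_af$, and define the seminorm $\|z\|_S=\frac12(h_S(z)+h_S(-z))$. Then $\E\|g\|_S=w$ and $P_U(\theta)\ge\|U\theta\|_S-a$. Moreover $U\theta$ has the law of $\|\theta\|g/\|g\|$. The first claim follows from $\E\|U\theta\|_S=w\|\theta\|/\E\|g\|$.

For the second, assume $w>0$ and let $\beta$ be the Lipschitz constant of $\|\cdot\|_S$. If $w\ge8\beta$, concentration gives $\Pr[\|g\|_S\le w/2]\le e^{-8}$. If $w<8\beta$, then $\|g\|_S\ge|\ip vg|$ for some $v$ of norm $\beta$, so $\Pr[\|g\|_S\le10^{-4}w]\le8\cdot10^{-4}$. Combine either bound with $\Pr[\|g\|>100\sqrt p]\le10^{-4}$.
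\end{proof}

For an integer $N\ge1$, let $n(N)$ be the largest integer $n\le N/(100\alpha)$ with $n-N$ even. Then $n(N)\ge\max\{N,N/(300\alpha)\}$. We fill unused positions of a data set with pairs $\ell_{e_1},\ell_{-e_1}$, whose linear parts cancel.

\begin{lem}[Accuracy forces correlation]\label{lem:corr}
There is a universal $c_1\in(0,1)$ with the following property. Let $1<d\le d_\alpha$, $N\ge10^6$, $\eps\le1$ and $\delta\le10^{-5}$. Suppose that an $\alpha$-accurate $(\eps,\delta)$-DP algorithm exists for $n=n(N)$. Then there is an $(\eps,\delta)$-DP algorithm on $N$ unit vectors $x_1,\dots,x_N$ whose output $\theta$ satisfies
\begin{equation}\label{eq:corr}
\frac1N\sum_i\ip{x_i}\theta>c_1\sqrt{d/p}\,\|\theta\|
\end{equation}
with probability at least $0.85$, whenever some unit vector $v$ has $\ip{x_i}v\ge1/2$ for all $i$.
\end{lem}

\begin{proof}
Take $a,f,w$ from Lemma~\ref{lem:pen}, and let $J=\lfloor N/(10^4a)\rfloor\ge N/(2\cdot10^4a)$. Since $a\ge\alpha$ and $\alpha\le1/200$, we have $N+2J\le n$. Draw independent Haar matrices $U_1,\dots,U_J$. Form a data set from the records $\ell_{x_i}$, the $J$ pairs $f(\pm U_j\,\cdot)$, and filler pairs. Run the given algorithm and return its output $\theta$. This procedure is $(\eps,\delta)$-DP in the $x_i$. By Lemma~\ref{lem:lin}, for every $z$,
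\begin{equation}\label{eq:sandwich}
n\calL(z)\ge-\gamma\sum_i\ip{x_i}z+2\sum_jP_{U_j}(z),
\end{equation}
and for $\|z\|\le1$ the two sides differ by at most $n\alpha\le N/100$.

By Lemma~\ref{lem:pen}(2), with probability at least $0.99$ we have $\sum_jP_{U_j}(v)\le100Ja\le N/100$. Then $n\calL(v)\le-N/4+3N/100$. If the algorithm also succeeds, then $n\calL(\theta)\le-N/5$.

Call $j$ \emph{bad} if $P_{U_j}(\theta)<10^{-6}w\|\theta\|/\sqrt p-a$. Replacing the $j$th pair of records by an independent pair makes the output independent of $U_j$. By Lemma~\ref{lem:pen}(3) and~\eqref{eq:group}, each $j$ is bad with probability at most $10^{-3}e^2+4\delta<0.01$. So with probability at least $0.98$, at most half of the indices are bad.

All three events hold together with probability at least $0.85$. Since every $P_{U_j}$ is nonnegative,~\eqref{eq:sandwich} then gives
\[
\gamma\sum_i\ip{x_i}\theta\ge\frac N5+J\Big(\frac{10^{-6}w\|\theta\|}{\sqrt p}-a\Big)>\frac{10^{-6}Jw\|\theta\|}{\sqrt p}.
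\]
Finally, $\gamma\le1$ and $Jw\ge N\sqrt d/(32\cdot10^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $d_0$ be a sufficiently large universal constant.

\emph{Case 1: $d\le d_0$.} Put $N=\lceil1/\eps\rceil$ and $n=n(N)\ge1/(300\alpha\eps)$. Let $D_\pm$ consist of $N$ copies of $\ell_{\pm e_1}$ and filler pairs. On $D_\pm$, a successful output has $n\calL(\priv)\le-N/2+2n\alpha<0$, and hence $\pm\ip{e_1}\priv>0$. The two data sets differ in at most $N$ records, and $N\eps\le2$. So~\eqref{eq:group} would give $0.9\le e^2(0.1+\delta/\eps)$, which is false.

\emph{Case 2: $d>d_0$.} Put
\[
\Lambda=\min\Big\{\tfrac12\log\tfrac1\delta,\ \big(\tfrac{c_1}6\big)^2d\Big\},\qquad
k=\Big\lfloor\tfrac{c_1}6\sqrt{d/\Lambda}\Big\rfloor,\qquad
t=\lfloor\Lambda/\eps\rfloor,\qquad N=kt.
\]
The assumption on $\delta$ and the choice of $d_0$ give $\Lambda\ge\log(200\sqrt d)$ and $1\le k\le\sqrt d$. They also give $N\ge c_1\sqrt{d\Lambda}/(24\eps)\ge10^6$. Thus $n(N)$ is as large as the theorem requires. Suppose that an accurate private algorithm exists for this $n$, and let $\calA'$ be the algorithm from Lemma~\ref{lem:corr}.

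Draw independent standard Gaussian vectors $\mu,z_1,\dots,z_k\in\R^p$. Set $y_i=\mu+z_i$ and $x_i=y_i/\|y_i\|$. Since $p\ge d_0$ and $k\le\sqrt p$, Gaussian concentration shows that, with probability at least $0.99$,
\begin{equation}\label{eq:typ}
\|y_i\|\ge\sqrt p\quad\text{and}\quad\ip{x_i}{\mu/\|\mu\|}\ge1/2\qquad\text{for all }i.
\end{equation}
Run $\calA'$ on $t$ copies of each $x_i$. Its output $\theta$ satisfies~\eqref{eq:corr} with probability at least $0.84$. Let $\hat\theta=\theta/\|\theta\|$, or $\hat\theta=e_1$ if $\theta=0$. By~\eqref{eq:group}, $\hat\theta$ is a $(\Lambda,\sqrt\delta/\eps)$-DP function of $(y_1,\dots,y_k)$.

If we replace $z_i$ by an independent copy in the input, then $\ip{\hat\theta}{z_i}$ becomes standard normal. Privacy and a union bound give
\[
\Pr\Big[\max_i|\ip{\hat\theta}{z_i}|>2\sqrt\Lambda\Big]\le k\big(2e^{\Lambda}e^{-2\Lambda}+\sqrt\delta/\eps\big)\le0.02.
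\]

The vector $r=\sum_iz_i-\mu$ has law $\calN(0,(k+1)I)$. It is jointly Gaussian with the $y_i$ and uncorrelated with each of them, so it is independent of $\hat\theta$. Hence $|\ip{\hat\theta}r|\le3\sqrt{k+1}$ with probability at least $0.99$. Since $y_i=z_i+\sum_jz_j-r$, these two events imply
\[
|\ip{\hat\theta}{y_i}|\le2(k+1)\sqrt\Lambda+3\sqrt{k+1}\le6k\sqrt\Lambda\le c_1\sqrt d\qquad\text{for all }i.
\]
Together with~\eqref{eq:typ}, this shows that~\eqref{eq:corr} fails with probability at least $0.96$, a contradiction.
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:local}}\label{app:local}

Apply Lemmas~\ref{lem:lin} and~\ref{lem:pen} with $d=d_\alpha$. Put $\kappa=20\alpha$ and $\lambda=\alpha/(2a)$, so that $\kappa+\lambda<1$. For a unit vector $v$, define $\calP_v$ as follows. With probability $\kappa$, the record is $\ell_v$. With probability $\lambda$, it is $f(U\cdot)$ for a fresh Haar matrix $U$. Otherwise it is $\ell_{e_1}$ or $\ell_{-e_1}$, with equal probability. The two lemmas give
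\[
\calL(v)\le-\kappa/2+\lambda a+\alpha\le-8\alpha,\qquad
\calL(\theta)\ge-\gamma\kappa\ip v\theta+\lambda\big(w\|\theta\|/\sqrt p-a\big).
\]
A successful output therefore satisfies $\kappa\ip v\theta>\lambda w\|\theta\|/\sqrt p$. In particular $\ip v\theta>0$. If $d>1$, then also $\ip v\theta>\sqrt{d/p}\,\|\theta\|/640$. For fixed $\theta$ and uniformly random $v$, the spherical cap bound shows that these conditions hold with probability at most $\min\{1/2,e^{-cd}\}$.

Duchi, Jordan and Wainwright~\cite{DJW18} prove the following for sequentially interactive $\eps$-locally private protocols. If two record distributions are within total variation distance $\kappa$, then the KL divergence between the transcripts on $n$ users is at most $4(e^\eps-1)^2n\kappa^2$. We apply this to $\calP_v$ and $\calP_{e_1}$, and average over uniform $v$. By~\eqref{eq:test}, accuracy requires $4(e^\eps-1)^2n\kappa^2\ge0.4cd$. Hence $n=\Omega(d/(\alpha\eps)^2)$. \qed

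\section{Details for Table~\ref{tab:ex}}\label{app:ex}

Each family is invariant with $L=1$. The set $\partial_\alpha f$ contains the subdifferential at $0$, and it lies in the closed convex hull of all subgradients of $f$.

\mypar{First three rows} That hull lies in the unit ball, in a $k$-dimensional unit ball, and in the convex hull of $k$ vectors of norm at most $1$, respectively. This gives the upper bounds. The functions $\|\theta\|$, $\|(\theta_1,\dots,\theta_k)\|$ and $\max_{j\le k}\theta_j$ attain them up to constants.

\mypar{Fourth row} Absorbing $\|x\|$ into $\varphi$, we may assume $\|x\|=1$. If $sx\in\partial_\alpha f$, then $|s-\varphi'(0)|\,t\le\alpha+t^{1+\nu}$ for all $t>0$. Taking $t=\alpha^{1/(1+\nu)}$ gives the upper bound. For the lower bound, let $\varphi(0)=0$ and $\varphi'(t)=\operatorname{sign}(t)\min\{1,|t|^\nu/2\}$. For $s=\alpha^{\nu/(1+\nu)}/2$, we have $\sup_t(s|t|-\varphi(t))\le s(2s)^{1/\nu}\le\alpha$. So $\pm sx\in\partial_\alpha f$.

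\mypar{Fifth row} The Hessian is the covariance matrix of a distribution on the $x_j$, so its trace is at most $1$. The heat equation gives $\omega(\sigma)\le\sigma^2/2$. Lemma~\ref{lem:width}(2) with $\sigma=\sqrt{2\alpha}$ then gives $W(\alpha)\le\sqrt{2\alpha}$. For the lower bound, take $x_1=e_1$ and $x_2=\dots=x_k=-e_1$, with offsets chosen so that $f(\theta)=\log\cosh\theta_1$. Since $\sup_t(st-\log\cosh t)\le s^2$ for $|s|\le1$, we have $\pm\sqrt\alpha\,e_1\in\partial_\alpha f$.

\end{document}
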